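# High-dimensional Two-sample Precision Matrices Test: A Bootstrap Valid for Every $(s_0,p)$-norm

Claude

*Autonomous unpublished manuscript*

Two Gaussian graphical models can be compared through the $\ell_p$-norm of the $s_0$ largest standardized differences between their precision matrices. Zhang, He, Zhou and Zhang (2018) justify a bootstrap for this norm when $s_0^2\log d=o(n^\delta)$ for some $\delta<1/7$ and the matrices are very sparse. We remove the restriction on $s_0$. After a second-order modification of the statistic, a parametric bootstrap is consistent for every $s_0$ from $1$ to $d(d-1)/2$ whenever $\log d=o(n)$. No sparsity is needed for $s_0=o(d^2)$, and row sparsity $o(n/\log d)$ suffices for the whole range. The approximation holds jointly over several norms, so the data-adaptive test has the correct asymptotic size. We also show that the original procedure is inconsistent at the top of this range, and that large $s_0$ gives power against differences that are small in every entry.

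## 1 Introduction

The zero pattern of a precision matrix is the conditional independence graph of a Gaussian vector. A differential network analysis of two $d$-dimensional populations therefore begins by testing
$$\mathbf H_0:\Omega_1=\Omega_2 .$$
Xia, Cai and Cai [15] use the largest standardized entrywise difference. To gain power when many entries differ, Zhang, He, Zhou and Zhang [16] aggregate the $s_0$ largest differences through the $(s_0,p)$-norm of [18]. Their Theorem 4.1 states that a multiplier bootstrap approximates the null distribution in Kolmogorov distance. Its assumptions force $s_0=o(n^{1/14})$, where $n$ is the sample size, and they exclude even a chain graph with constant edge weights.

Later work also limits either the number of aggregated coordinates or their dependence. For sums of independent vectors, the bounds of Ding et al. [8] need $s_0\ll n^{1/9}$ for $p=1$ and $s_0\ll n^{1/14}$ for $p=2$. For mean vectors with mixing coordinates, Ma, Feng and Wang [12] obtain limit laws for fixed $s_0$, and for $s_0$ proportional to a dimension that is $o(n^2)$. Chen, Guo and Qiu [6] study thresholded sums of covariance differences under mixing. In their exponential regime, $\log d\ll n^{1/5}$, the threshold must leave fewer than $d$ null exceedances on average. Extreme sample correlations are treated under independence in [3] and under row sparsity in [9]. Zhao and Ma [17] study sums of the largest squared correlations under mutual independence.

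We obtain the conclusion of [16, Theorem 4.1] under the following conditions. Both results assume Gaussian data and bounded spectra.

| | Theorem 4.1 of [16] | Theorem 4.1 below |
|---|---|---|
| Range of $s_0$ | $s_0^2\log d=o(n^\delta)$, $\delta<1/7$ | $1\le s_0\le d(d-1)/2$ |
| Dimension | $\log d=o(n^\delta)$ | $\log d=o(n)$ |
| Row sparsity | $o(\sqrt n/\log^{3/2}d)$ | none if $s_0=o(d^2)$, otherwise $o(n/\log d)$ |
| Off-diagonal entries above $(\log d)^{-2-\varepsilon}$ | $o(d^{1/16})$ | unrestricted |

The theorem concerns a modified statistic and a different bootstrap. Proposition 4.4 shows that some change is necessary. For the unmodified statistic, Corollary 4.3 allows $s_0$ almost as large as $n$ when the graph has bounded degree and $d$ grows polynomially.

Section 2 recalls the original statistic, and Section 3 defines the new procedure. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendices.

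## 2 Background

### 2.1 Notation

Put $M=d(d-1)/2$. Arrays are indexed by the $M$ pairs $a=\{i,j\}$ with $i\ne j$. If $z_{(1)}\ge\dots\ge z_{(M)}$ are the ordered absolute entries of $z$, then
$$\|z\|_{(s_0,p)}=\Big(\sum_{j\le s_0}z_{(j)}^p\Big)^{1/p},\qquad \|z\|_{(s_0,\infty)}=z_{(1)} .$$
We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. The correlation matrix of a positive definite $A$ is $\operatorname{cor}(A)$. Positive constants $c,C$ do not depend on $n$ or $d$.

### 2.2 General Setup

We observe independent Gaussian samples $\mathcal X,\mathcal Y$ of sizes $n_1,n_2$, with unknown means and covariance matrices $\Sigma_m=\Omega_m^{-1}$. Put $n=\max(n_1,n_2)$ and $\Delta=\Omega_1-\Omega_2$.

The statistic of [15, 16] uses the bias correction of [11]. Within sample $m$, let $\gamma_i$ be column $i$ of $\Omega_m$ divided by its diagonal entry. Its estimate $\hat\gamma_i$ has $i$th entry one. The other entries are minus the fitted coefficients in the regression of variable $i$ on the rest. Let $\tilde r_{ij}$ be the empirical covariance of residuals $i$ and $j$, and set
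$$T_{ij,m}=\frac{\tilde r_{ii}(\hat\gamma_j)_i+\tilde r_{jj}(\hat\gamma_i)_j-\tilde r_{ij}}{\tilde r_{ii}\tilde r_{jj}},\quad
\hat v_{ij,m}=\frac{1+(\hat\gamma_j)_i^2\tilde r_{ii}/\tilde r_{jj}}{n_m\tilde r_{ii}\tilde r_{jj}},\quad
W_{ij}=\frac{T_{ij,1}-T_{ij,2}}{\sqrt{\hat v_{ij,1}+\hat v_{ij,2}}}.$$
The test of [16] compares $N_{(s_0,p)}=\|W\|_{(s_0,p)}$ with $N^b_{(s_0,p)}=\|W^b\|_{(s_0,p)}$. Given the data, $W^b$ is linear in $n_1+n_2$ independent standard normal multipliers.

## 3 Methodology

### 3.1 The $(s_0,p)$-norm based test statistics

Set aside some observations, possibly a vanishing fraction, and compute from them a symmetric positive definite pilot $\hat\Omega$. Let $Q=(q_{ij})=\operatorname{cor}(\hat\Omega)$. Let $\hat\Sigma_m$ be the unbiased covariance matrix of the remaining $\nu_m+1$ observations in sample $m$. Put
$$S_m=\hat\Omega\hat\Sigma_m\hat\Omega,\qquad \nu=\frac{\nu_1\nu_2}{\nu_1+\nu_2}.$$
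Transforming the data by a precision matrix follows [4]. The matrix $S_2-S_1$ is the difference of two de-sparsified estimators [10] with a common pilot.

Define
$$\psi_{ij}(S)=\frac{\operatorname{artanh}\big(S_{ij}/\sqrt{S_{ii}S_{jj}}\big)+\tfrac12q_{ij}\log(S_{ii}S_{jj}-S_{ij}^2)}{\sqrt{1+q_{ij}^2}},$$
$$V_{ij}=\sqrt\nu\,\{\psi_{ij}(S_2)-\psi_{ij}(S_1)\},\qquad \tilde N_{(s_0,p)}=\|V\|_{(s_0,p)}. \tag{3.1}$$
At a correlation matrix with $(i,j)$ entry $\rho$, and with $q=q_{ij}$, the differential of $\psi_{ij}$ is
$$\dot\psi_{ij}(H)=\frac{(1-q\rho)H_{ij}+(q-\rho)(H_{ii}+H_{jj})/2}{(1-\rho^2)\sqrt{1+q^2}}. \tag{3.2}$$
For $q=\rho$ this equals $H_{ij}/\sqrt{1+\rho^2}$, which gives the same first-order term as $W_{ij}$; see (B.3). For $q=0$, $\psi_{ij}$ is Fisher's transformation of a sample correlation.

For $b=1,\dots,B$, draw independent $\nu_m\times d$ matrices $\eta_m^b$ of standard normal variables. Set
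$$S_m^b=\nu_m^{-1}\hat\Omega^{1/2}(\eta_m^b)^\top\eta_m^b\hat\Omega^{1/2},$$
and compute $V^b$ and $\tilde N^b_{(s_0,p)}$ from (3.1), keeping $Q$ fixed. The individual test rejects when
$$\hat P_{(s_0,p)}=\frac{\#\{b:\tilde N^b_{(s_0,p)}>\tilde N_{(s_0,p)}\}}{B+1}\le\alpha .$$

### 3.2 Data adaptive combined test

We use the combination rule of [16, 18]. Take a fixed number $J$ of pairs $(s_l,p_l)$, where $p_l\in[1,\infty]$ is fixed and $s_l$ may depend on $n$. Put
$$\tilde N_{\rm ad}=\min_l\hat P_{(s_l,p_l)},\qquad
\tilde N^b_{\rm ad}=\min_l B^{-1}\#\{b':\tilde N^{b'}_{(s_l,p_l)}>\tilde N^b_{(s_l,p_l)}\}.$$
The adaptive test rejects when $(1+\#\{b:\tilde N^b_{\rm ad}\le\tilde N_{\rm ad}\})/(B+1)\le\alpha$.

## 4 Theoretical properties

### 4.1 Assumptions

**(A)** $\nu_1\asymp\nu_2\asymp n$, $d\to\infty$ and $\log d=o(n)$.

**(B)** The eigenvalues of $\Omega_1,\Omega_2,\hat\Omega$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa$.

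**(C)** $\|\hat\Omega-\Omega_1\|_F^2=o_p(d)$.

Any pilot can be made to satisfy (B) by symmetrizing it and clipping its eigenvalues. Neither operation increases its Frobenius distance to $\Omega_1$.

Assumption (C) can be met when the rows of $\Omega_1$ have at most $s=o(n/\log d)$ nonzero entries. Reserve $n_0$ observations from $\mathcal X$, with $s\log d\ll n_0\ll n$. The nodewise Lasso then has maximal column $\ell_2$ error $O_p(\sqrt{s\log d/n_0})$ and maximal column $\ell_1$ error $O_p(s\sqrt{\log d/n_0})$ [2, 13].

### 4.2 Theoretical analysis

**Theorem 4.1.** *Assume $\mathbf H_0$, (A) and (B), and fix $p\in[1,\infty]$. Suppose that either $\bar s=o(d^2)$, or $\bar s=M$ and (C) holds. Then*
$$\max_{1\le s_0\le\bar s}\ \sup_z\Big|\mathbb P(\tilde N_{(s_0,p)}\le z)-\mathbb P(\tilde N^b_{(s_0,p)}\le z\mid\mathcal X,\mathcal Y)\Big|=o_p(1).$$
*The same holds for the joint distribution function of the $J$ statistics $\tilde N_{(s_l,p_l)}$, uniformly over $s_1,\dots,s_J\le\bar s$.*

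The joint approximation determines the size of the adaptive test. It does so without the density condition (A)$'$ of [16].

**Theorem 4.2.** *Assume $\mathbf H_0$, (A) and (B), and either $\max_ls_l=o(d^2)$ or (C). As $n,B\to\infty$, the rejection probabilities of the individual tests and of the adaptive test converge to $\alpha$.*

The new bootstrap also calibrates the original statistic, with no sample splitting.

**Corollary 4.3.** *Assume $\mathbf H_0$ and (A)–(C), where $\nu_m=n_m-1$ and $\hat\Omega$ may use all the data. Suppose that for some $s\ge1$, in both samples,*
$$\max_i\|\hat\gamma_i-\gamma_i\|_1=O_p\big(s\sqrt{\log d/n}\big),\qquad \max_i|\hat\gamma_i-\gamma_i|=O_p\big(\sqrt{s\log d/n}\big).$$
*If $s_0s^2\log^3d=o(n)$, then for each fixed $p\in[1,\infty]$,*
$$\sup_z\Big|\mathbb P(N_{(s_0,p)}\le z)-\mathbb P(\tilde N^b_{(s_0,p)}\le z\mid\mathcal X,\mathcal Y)\Big|=o_p(1).$$

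The original procedure cannot cover the range of Theorem 4.1, even when its regressions are estimated without error.

**Proposition 4.4.** *Let $\Omega_1=\Omega_2=I$, $n_1\asymp n_2$ and $d/n\to\infty$. Suppose that all fitted regression coefficients vanish with probability tending to one. Then*
$$\sup_z\Big|\mathbb P(N_{(M,2)}\le z)-\mathbb P(N^b_{(M,2)}\le z\mid\mathcal X,\mathcal Y)\Big|\ge\tfrac12-o_p(1).$$

The last result shows what large values of $s_0$ can detect.

**Theorem 4.5.** *Assume (A), (B) and $\|\hat\Omega-\Omega_m\|_{\rm op}=o_p(1)$ for $m=1,2$. Let $\Delta$ have at most $k$ nonzero entries above the diagonal, and let $\sum_i\Delta_{ii}^2\le C\sum_{i<j}\Delta_{ij}^2$. Put $s_0=\min(k^2,M)$. If*
$$\frac{n\|\Delta\|_F^2}{\sqrt{s_0}\,\log(eM/s_0)}\to\infty,$$
*then the power of the $(s_0,2)$-norm test tends to one.*

The denominator has the order of the minimax squared separation for $k$-sparse vectors in a Gaussian sequence model of length $M$ [7]. For $k\gg d$, every standardized entry of $\Delta$ may tend to zero. By contrast, the condition of [16, Theorem 4.3] forces one standardized entry to exceed $\sqrt{2\log M}$. The two power results are not nested, because ours concerns alternatives with $\|\Delta\|_{\rm op}\to0$. For such alternatives, a suitable pilot exists when $s^2\log d=o(n)$ [14].

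## 5 Discussion

For $s_0=o(d^2)$, the proof shows that the null law is asymptotically that of the same norm of $M$ independent variables with a known distribution. Critical values in this range can therefore be tabulated from $\nu_1,\nu_2,d$ alone. For $s_0\asymp d^2$ the dependence affects the variance, and (C) cannot simply be dropped; see Remark B.2.

Exact level alone could also be obtained by permuting orthonormal within-sample contrasts. That classical argument does not approximate the sampling distribution, which is the content of Theorem 4.1.

Our proof gives no rate of convergence, and it relies on Gaussianity through property (P2) below. We have not examined finite-sample accuracy by simulation.

## Appendix A. Technical lemmas

Assume (A) and (B), and condition on the pilot. Then $\nu_mS_m$ is Wishart with $\nu_m$ degrees of freedom and scale $A_m=\hat\Omega\Sigma_m\hat\Omega$. Write
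$$V=Z+\theta,\qquad \theta_a=\sqrt\nu\,\{\psi_a(A_2)-\psi_a(A_1)\}.$$
Rescaling the variables adds a constant to $\psi_a$. Hence the law of $Z$ depends only on $x=(R_1,R_2,Q)$, where $R_m=\operatorname{cor}(A_m)$. Under $\mathbf H_0$ we have $V=Z$. The array $V^b$ always has the law of $Z$ at $x=(Q,Q,Q)$.

Put $K=\kappa^6$. Let $\mathcal C_v$ be the compact convex set of triples of $v\times v$ correlation matrices with spectra in $[1/K,K]$, so that $x\in\mathcal C_d$. Let $x_{ij}$ be the triple of $(i,j)$ entries, and let $|x_{ij}|$ be its largest absolute component. Then
$$|x_{ij}|\le1-1/K\quad(i\ne j),\qquad \sum_j|x_{ij}|^2\le3K. \tag{A.1}$$
The law of the subarray on a set of vertices depends only on the restriction of $x$ to that set.

Let $\zeta$ have the law of $Z_{ij}$ when $x_{ij}=0$, and let $\boldsymbol\zeta$ be an array of independent copies of $\zeta$. Two properties hold exactly.

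**(P1)** Changing the signs of all $x_{ij}$, $j\ne i$, changes the law of $Z$ by reversing the signs of all $Z_{ij}$, $j\ne i$.

**(P2)** If $x_{ij}=0$ for all $j\ne i$, then each $Z_{ij}$ has the law of $\zeta$ and is independent of $(Z_a)_{a\not\ni i}$.

For (P1), negate variable $i$. For (P2), write $\nu_mS_m$ as the Gram matrix of $d$ Gaussian columns. Column $i$ is spherical and independent of the others, and $Z_{ij}$ depends only on its angle with column $j$ in each sample.

Let $\Xi_1,\Xi_2$ be independent centered symmetric Gaussian matrices with
$$\operatorname{Cov}(\Xi_{m,ij},\Xi_{m,kl})=R_{m,ik}R_{m,jl}+R_{m,il}R_{m,jk}.$$
The Gaussian counterpart of $Z$ is
$$G=\sqrt{\nu/\nu_2}\,\dot\psi(\Xi_2)-\sqrt{\nu/\nu_1}\,\dot\psi(\Xi_1),$$
with the differentials taken at $R_2$ and $R_1$ respectively. Denote its covariance matrix by $\Gamma_x$. It satisfies (P1) and (P2), with a standard normal variable in place of $\zeta$. Put $L_f^G=M^{-1/2}\sum_a\{f(G_a)-\mathbb Ef(G_a)\}$.

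**Lemma A.1.** *(i) $\Gamma_x$ has unit diagonal and spectrum in $[c,C]$. Moreover, $\|\Gamma_x-\Gamma_{x'}\|_F\le C\sqrt d\,\|x-x'\|_F$.*

*(ii) We have $\operatorname{Var}L^G_f\asymp\operatorname{Var}f(G_a)$. Let $f_1,\dots,f_J$ be sequences of even functions that converge in $L^2(N(0,1))$. Then $(L^G_{f_l})_l$ is asymptotically normal whenever its covariance matrix converges. That matrix changes by $o(1)$ if $x$ is replaced by $x'$ with $\|x-x'\|_F^2=o(d)$.*

**Lemma A.2.** *Fix integers $v,\ell$ and $\epsilon\in(0,1)$, and consider arrays on $v$ vertices. There are linear functionals $\tilde{\mathbb E}_x$, smooth in $x\in\mathcal C_v$, with the following properties. Uniformly in $x$, in measurable $g$ with $|g(z)|\le(1+|z|)^\ell$, and in derivatives $\partial$ with respect to $x$ of order $0,\dots,\ell$:*

*(i) $|\mathbb E_xg(Z)-\tilde{\mathbb E}_xg|\le Ce^{-cn}$;*

*(ii) $|\partial\tilde{\mathbb E}_xg|\le C\,\mathbb E_x|g((1+\epsilon)G)|$;*

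*(iii) $\partial\tilde{\mathbb E}_xg-\partial\mathbb E_xg(G)\to0$.*

In particular, $\zeta$ has bounded moments and converges in law to $N(0,1)$. Put $\bar F(t)=\mathbb P(|\zeta|>t)$.

**Lemma A.3.** *Let $t\ge0$ and $\bar F(t)\ge c/M$. Then $t^2\le C\log(e/\bar F(t))$. If also $t\to\infty$, then $-\log\bar F(t)\sim t^2/2$ and $\bar F(t+y/t)/\bar F(t)\to e^{-y}$ for each real $y$. For large $n$, this ratio is at most $e^{-y/2}$ for all $y\ge0$.*

The next two lemmas concern a tuple $\mathbf a=(a_1,\dots,a_r)$ of pairs, with $r$ fixed. The tuple has $2r$ *ends*. A vertex is a *leaf* if it occupies exactly one end. Let $\mu_i=\max_j|x_{ij}|$, where $j$ ranges over the other vertices of the tuple. Put $\mu(\mathbf a)=\prod_{i\text{ leaf}}\mu_i$.

Restrict $x$ to the $v$ vertices of the tuple. For $i\neq j$ set $x^u_{ij}=u_iu_jx_{ij}$, where $u_i\in[-1,1]$ at leaves and $u_i=1$ elsewhere. Define $\mathcal D\Phi(x)$ by applying
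$$\phi\mapsto\tfrac12\phi(1)+\tfrac12\phi(-1)-\phi(0)$$
to $\Phi(x^u)$ in each leaf variable $u_i$. Let $\|\Phi\|_x$ be the largest absolute derivative of $\Phi$ of order $0,\dots,4r+1$ on the set $\{y\in\mathcal C_v:|y_{ij}|\le|x_{ij}|\text{ for all }i,j\}$.

**Lemma A.4.** *We have $|\mathcal D\Phi(x)|\le C\|\Phi\|_x\,\mu(\mathbf a)$. Let $x^0$ be obtained by setting to zero all off-diagonal entries at some non-leaf vertices. If these entries are at most $\delta\le1$ in size, then*
$$|\mathcal D\Phi(x)-\mathcal D\Phi(x^0)|\le C\sqrt\delta\,\|\Phi\|_x\,\mu(\mathbf a).$$

For $0<\delta\le1$, call $i\ne j$ *linked* if $|x_{ij}|>\delta$. The links divide the vertices of a tuple into connected *clusters*. The induced partition of the $2r$ ends is the tuple's *pattern*. For $\delta=1$, every cluster is a single vertex.

**Lemma A.5.** *Suppose a pattern has $v_1$ singleton classes and $v_2$ other classes. The sum of $\mu(\mathbf a)$ over tuples with this pattern is at most $C\delta^{-4r}d^{\,v_2+v_1/2}$.*

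Call a sequence of even measurable functions $f$ *admissible at level* $\pi=\bar F(t)\ge c/M$ if
$$f=0\text{ on }[-t,t],\qquad |f(z)|\le C(1+|z|)^C,\qquad \mathbb E|f(\zeta)|^j\le C_j\pi\quad(j\ge1).$$
Put $L_f(z)=(M\pi)^{-1/2}\sum_a\{f(z_a)-\mathbb Ef(\zeta)\}$. The centering does not depend on $x$. The following moment comparison is the main step of the paper.

**Lemma A.6.** *Let $f_1,\dots,f_r$ be admissible at levels $\pi_1,\dots,\pi_r$. Suppose that $\pi_l\to0$ for $l\in\mathcal R$ and $\pi_l\ge c$ for $l\notin\mathcal R$. Then, uniformly in $x\in\mathcal C_d$,*
$$\mathbb E_x\prod_lL_{f_l}(Z)=\mathbb E\Big[\prod_{l\in\mathcal R}L_{f_l}(\boldsymbol\zeta)\Big]\ \mathbb E_x\Big[\prod_{l\notin\mathcal R}\pi_l^{-1/2}L^G_{f_l}\Big]+o(1).$$
*Both factors on the right are bounded.*

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 4.1

**Proposition B.1.** *Take any sequences $s_1,\dots,s_J\le M$ and $x\in\mathcal C_d$. Every subsequence has a further subsequence along which the norms $\|Z\|_{(s_l,p_l)}$, after deterministic increasing transformations, converge jointly to a law with continuous marginals. The same transformations and limit apply under every sequence $x'\in\mathcal C_d$ with $\|x-x'\|_F^2=o(d)$. If $\max_ls_l=o(d^2)$, they apply under every sequence $x'\in\mathcal C_d$, and also to $\boldsymbol\zeta$.*

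*Proof.* The case $p=\infty$ is the case $(s_0,p)=(1,1)$, so assume every $p_l$ is finite. Pass to a subsequence on which each $s_l$ is either constant, or tends to infinity with $s_l/M$ convergent. Write $\mathcal N(t)=\#\{a:|Z_a|>t\}$. We first treat one pair $(s_0,p)$.

**Step (i): $s_0\to\infty$.** Choose $t$ with $\bar F(t)=\pi=s_0/M$. Put $\tau=\max(t,1)$ and
$$f(z)=\frac{(|z|^p-t^p)_+}{p\tau^{p-2}}. \tag{B.1}$$
For $t\ge1$ and $y\ge0$ we have $y\le f(t+y/t)\le y(1+y)^{p-1}$. Lemmas A.2 and A.3 show that $f$ is admissible and that $\operatorname{Var}f(\zeta)\asymp\pi$.

Tail indicators are admissible too. Lemma A.6 with $r=2$ therefore gives
$$\mathcal N(t')=M\bar F(t')+O_p(\sqrt{s_0})$$
for $t'=t$ and for nonnegative $t'=t\pm y/\tau$, with $y>0$ fixed. The ratios $\bar F(t\pm y/\tau)/\bar F(t)$ stay away from one. This follows from Lemma A.3 if $t\to\infty$, and from the normal limit of $\zeta$ otherwise. Hence $Z_{(s_0)}=t+o_p(1/\tau)$; a negative lower threshold needs no argument.

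Comparing the entries with ranks between $s_0$ and $\mathcal N(t)$ gives
$$\Big|\|Z\|^p_{(s_0,p)}-s_0t^p-\sum_a(|Z_a|^p-t^p)_+\Big|\le|\mathcal N(t)-s_0|\,|Z_{(s_0)}^p-t^p|=o_p(\sqrt{s_0}\,\tau^{p-2}).$$
Consequently,
$$\frac1{\sqrt{s_0}}\left\{\frac{\|Z\|^p_{(s_0,p)}-s_0t^p}{p\tau^{p-2}}-M\mathbb Ef(\zeta)\right\}=L_f(Z)+o_p(1). \tag{B.2}$$
If $\pi\to0$, Lyapunov's theorem gives a nondegenerate normal limit for $L_f(\boldsymbol\zeta)$ along a subsequence. Otherwise Lemma A.1 gives such a limit for $L_f^G$. In both cases all moments are bounded, so they converge as well.

**Step (ii): $s_0$ constant.** Choose $t=\tau$ with $\bar F(t)=1/M$. For the independent array, Lemma A.3 shows that the counts $\mathcal N(t+y/t)$ converge jointly, with all moments, to the counts above $y$ of a Poisson process with intensity $e^{-y}dy$. Lemma A.6 and the method of moments transfer this convergence to $Z$.

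Thus $t(Z_{(j)}-t)$, $j\le s_0$, converge to the $s_0$ highest points of the process. The variable $(\|Z\|^p_{(s_0,p)}-s_0t^p)/(pt^{p-2})$ converges to their sum, which has a continuous law.

**Step (iii): joint convergence.** Consider together the sums $L_f(Z)$ from Step (i) and the counts at rational $y$ from Step (ii). Along a diagonal subsequence, all their mixed moments converge. By Lemmas A.6 and A.1(ii), the limits are the same under $x'$. If $\max_ls_l=o(d^2)$, the Gaussian factor in Lemma A.6 is absent, so the limits are those for $\boldsymbol\zeta$ under every $x'$.

Each marginal limit is normal or Poisson. Any finite-dimensional limit therefore has a finite moment generating function and is determined by its moments. Steps (i) and (ii) now give the claim. ∎

Apply the proposition to sequences that nearly maximize the Kolmogorov distance. Convergence to a law with continuous marginals implies uniform convergence of distribution functions. Hence, for any $\varepsilon_n\to0$, the distance between the joint laws under $x$ and $x'$ tends to zero uniformly over all $s_l\le M$ and $\|x-x'\|_F^2\le\varepsilon_nd$. For $s_l\le\bar s=o(d^2)$, it tends to zero uniformly over all $x,x'$.

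Under $\mathbf H_0$, put $Q_*=\operatorname{cor}(\Omega_1)$ and $x_*=(Q_*,Q_*,Q_*)$. We have
$$\|A_m-\Omega_1\|_F\le C\|\hat\Omega-\Omega_1\|_F .$$
The map $\operatorname{cor}$ is Lipschitz in Frobenius norm under our spectral bounds. Under (C), both $(R_1,R_2,Q)$ and $(Q,Q,Q)$ are therefore within $o_p(\sqrt d)$ of $x_*$.

In either case of the theorem, the laws of the statistics and of their bootstrap versions, given the pilot, are uniformly within $o_p(1)$ of the law under $x_*$. Averaging the former over the pilot completes the proof. ∎

**Remark B.2.** Take $\hat\Omega=I$, and let $\Sigma_1=\Sigma_2$ consist of $2\times2$ correlation blocks with a fixed correlation $\rho\ne0$. For $s_0=M$ and $f(z)=z^2$, the limiting variance of $L_f(Z)$ is $\lim2\|\Gamma_x\|_F^2/M=2(1+\rho^2)^2$. The bootstrap variance tends to $2$. Thus the second case of Theorem 4.1 fails without (C).

### B.2 Proof of Theorem 4.2

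Work along a subsequence from Proposition B.1 with $x=x_*$. The transformed statistics converge to a vector $\xi$ with continuous marginal distribution functions $F_l$. Their conditional bootstrap law converges in probability to the same law.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the marginal empirical distribution functions of the replicates converge uniformly to the $F_l$. Each individual $P$-value is therefore asymptotically uniform. Also $\tilde N_{\rm ad}$ converges to $U=\min_l\{1-F_l(\xi_l)\}$. A minimum of finitely many uniform variables has no atoms.

Uniformly in $b$, $\tilde N^b_{\rm ad}$ is within $o_p(1)$ of the same continuous function of the $b$th transformed replicate. The empirical distribution function of the $\tilde N^b_{\rm ad}$ thus converges uniformly to that of $U$. The adaptive $P$-value is therefore asymptotically uniform. ∎

### B.3 Proof of Corollary 4.3

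Write $\Omega=(\omega_{ij})$ for the common precision matrix, and put $\lambda=\log d/n$. In either full sample, set $S=\Omega\hat\Sigma\Omega$ and $\delta_i=\hat\gamma_i-\gamma_i$. The choice of divisor in $\hat\Sigma$ has an effect of order $1/n$, which is absorbed below. All remainders are uniform in $i,j$.

By Bernstein's inequality, the entries of $\hat\Sigma-\Sigma$, $\hat\Sigma\Omega-I$ and $S-\Omega$ are $O_p(\sqrt\lambda)$. In particular,
$$\delta_i^\top\hat\Sigma\delta_j=O_p(s\lambda+s^2\lambda^{3/2})=O_p(s\lambda).$$
Expanding $\hat\gamma_i^\top\hat\Sigma\hat\gamma_j$ gives
$$\tilde r_{ij}=\frac{S_{ij}}{\omega_{ii}\omega_{jj}}+\frac{(\delta_i)_j}{\omega_{jj}}+\frac{(\delta_j)_i}{\omega_{ii}}+O_p(s\lambda),$$
where $(\delta_i)_i=0$. Substitution yields
$$T_{ij,m}=2\omega_{ij}-S_{m,ij}+O_p(s\lambda),\qquad n_m\hat v_{ij,m}=\omega_{ii}\omega_{jj}+\omega_{ij}^2+O_p(\sqrt{s\lambda}).$$
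Hence
$$W_{ij}=\frac{\sqrt\nu\,(S_{2,ij}-S_{1,ij})}{\sqrt{\omega_{ii}\omega_{jj}+\omega_{ij}^2}}+O_p\Big(\frac{s\log d}{\sqrt n}\Big). \tag{B.3}$$

By (3.2), the array $V^*$ computed with the pilot $\Omega$ has the same expansion. Its parameter is $x_*$. As before, we may take $p$ finite. Steps (i) and (ii) show that $\|V^*\|_{(s_0,p)}\asymp s_0^{1/p}\tau$ with probability tending to one, where $\tau^2\le C\log d$. The triangle inequality then gives
$$\frac{\|W\|^p_{(s_0,p)}-\|V^*\|^p_{(s_0,p)}}{\sqrt{s_0}\,\tau^{p-2}}=O_p\Big(\frac{\sqrt{s_0}\,\tau s\log d}{\sqrt n}\Big)=o_p(1).$$
So the two normalized statistics have the same subsequential limits. By (C) and Proposition B.1, the bootstrap has these limits too. ∎

### B.4 Proof of Proposition 4.4

Replace all fitted coefficients by zero, which changes nothing with probability tending to one. Then $N^2_{(M,2)}/M$ is a U-statistic of order two in the $d$ independent data columns.

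We have $|W_{12}|\le\sum_m\sqrt{n_m}|\hat\rho_{12,m}|$, where $\hat\rho_{12,m}$ is a null sample correlation. Thus $W_{12}$ has bounded fourth moment. It also converges to $N(0,1)$. The U-statistic therefore has mean $1+o(1)$ and variance $O(1/d)$. With probability tending to one, $\log N_{(M,2)}$ lies in a deterministic interval of length $(nd)^{-1/4}$.

Given the data, $N^b_{(M,2)}$ is a seminorm of the multiplier vector $\eta$. It is the product of $|\eta|$ and an independent function of $\eta/|\eta|$. The density of $\log|\eta|$ is at most $C\sqrt n$. The bootstrap therefore assigns that interval probability at most $C(n/d)^{1/4}\to0$. At one of its endpoints, the distribution functions differ by at least $1/2-o(1)$. ∎

### B.5 Proof of Theorem 4.5

**Step (i): the signal.** Let $\mathcal S$ be the set of pairs on which $\Delta$ is nonzero. The matrix
$$A_2-A_1=\hat\Omega\Sigma_2\Delta\Sigma_1\hat\Omega$$
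is within $o_p(\|\Delta\|_F)$ of $\Delta$ in Frobenius norm.

Integrate the differential (3.2), rescaled to a general diagonal, along the segment from $A_1$ to $A_2$. The coefficient of the $(i,j)$ entry lies in $[c,C]$. The coefficients of the diagonal entries are $O(|q_{ij}-\rho_{ij}|)$. Their row sums of squares are uniformly $o_p(1)$, since the segment is within $o_p(1)$ of $\hat\Omega$ in operator norm. With probability tending to one,
$$|\theta_{\mathcal S}|\asymp|\theta|\asymp\sqrt n\,\|\Delta\|_F. \tag{B.4}$$

**Step (ii): cross terms.** Condition on the pilot. Choose $t$ with $\bar F(t)=\pi=s_0/M$, and put $\tau=\max(t,1)$ and $g(z)=z1\{|z|>t\}$. We claim that for every deterministic array $w$,
$$\sum_aw_ag(Z_a)=O_p(s_0^{1/4}|w|). \tag{B.5}$$
Lemmas A.2 and A.3, together with $\mathbb Eg(\zeta)=0$, give
$$\mathbb Eg(Z_a)^2\le C\sqrt\pi,\qquad |\mathbb Eg(Z_a)|\le C\sqrt\pi\,|x_a|+Ce^{-cn}.$$
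By (A.1), the mean of the sum is $O(s_0^{1/4}|w|)$.

For the variance we use a Gebelein-type inequality (compare [1]). Let $F_j$ be functions of disjoint blocks of a Gaussian vector whose covariance spectrum lies in $[1/K,K]$. Then
$$\operatorname{Var}\sum_jF_j\le K^2\sum_j\operatorname{Var}F_j .$$
To see this, note that it is immediate for linear $F_j$. So the projections $P_j$ onto the linear spans of the blocks satisfy $\sum_jP_j\preceq K^2I$. Then $\sum_jP_j^{\otimes h}\preceq\sum_jP_j\otimes I\preceq K^2I$ for each $h\ge1$, and the Wiener chaos expansion gives the inequality.

Split the $M$ pairs into at most $d$ matchings, and apply this inequality within each matching. By Cauchy–Schwarz, the variance in (B.5) is at most $Cd\sqrt\pi|w|^2\le C\sqrt{s_0}|w|^2$. This proves the claim.

**Step (iii): comparison with the bootstrap.** Put $m_n=M\mathbb Eg(\zeta)^2=O(s_0\tau^2)$ and $\mathcal I=\{a:|Z_a|>t\}$. The function (B.1) is admissible for bounded $s_0$ as well. Lemma A.6 gives
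$$|\mathcal I|=s_0+O_p(\sqrt{s_0}),\qquad \sum_{a\in\mathcal I}Z_a^2=m_n+O_p(\sqrt{s_0}\,\tau^2),$$
$$(\tilde N^b_{(s_0,2)})^2\le s_0t^2+\sum_a\{(V_a^b)^2-t^2\}_+=m_n+O_p(\sqrt{s_0}).$$

Let $\mathcal J=\mathcal I\cup\mathcal S$. If $k^2<M$, then $\sum_{\mathcal S}\theta_aZ_a=O_p(\sqrt k|\theta|)$, and (B.5) applies off $\mathcal S$. If $k^2\ge M$, then $t=0$ and (B.5) applies to all pairs. In both cases $|\mathcal J|\le s_0+O_p(\sqrt{s_0})$ and
$$\sum_{a\in\mathcal J}V_a^2\ge m_n+|\theta_{\mathcal S}|^2-O_p\big(\sqrt{s_0}\,\tau^2+s_0^{1/4}|\theta|\big).$$

The statistic $\tilde N^2_{(s_0,2)}$ is at least this sum times $\min(1,s_0/|\mathcal J|)=\{1+O_p(s_0^{-1/2})\}^{-1}$. That factor reduces $m_n$ by $O_p(\sqrt{s_0}\tau^2)$. Since $\tau^2\le C\log(eM/s_0)$, (B.4) and the signal condition give
$$(\tilde N^2_{(s_0,2)}-m_n)/\sqrt{s_0}\to\infty\quad\text{in probability}.$$
Hence $\mathbb E\hat P_{(s_0,2)}\to0$. ∎

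## Appendix C. Proof of Lemmas

### C.1 Proof of Lemma A.1

(i) Since $\nu/\nu_1+\nu/\nu_2=1$, it suffices to treat one sample. The variables $\Xi_{ij}$ and $(\Xi_{ii}+\Xi_{jj})/2$ each have variance $1+\rho^2$, and their covariance is $2\rho$. Unit variance follows from (3.2) and the identity
$$(1+\rho^2)\{(1-q\rho)^2+(q-\rho)^2\}+4\rho(1-q\rho)(q-\rho)=(1+q^2)(1-\rho^2)^2 .$$

Write $\sum_aw_a\dot\psi_a(H)=\operatorname{tr}(AH)$ with $A$ symmetric. By (3.2) and (A.1), $|A_{ij}|\asymp|w_{ij}|$ for $i\ne j$, and $A_{ii}^2\le C\sum_jw_{ij}^2$. Thus $\|A\|_F\asymp|w|$. Since $\operatorname{Var}\operatorname{tr}(A\Xi)=2\operatorname{tr}(ARAR)\asymp\|A\|_F^2$, the spectral bounds follow. This also shows that $\dot\psi$ is bounded from the Frobenius norm to the Euclidean norm.

Couple two parameters through $\Xi=R^{1/2}\Xi^0R^{1/2}$, where $\Xi^0$ corresponds to $R=I$. The matrix square root is Frobenius-Lipschitz on our set, so $\mathbb E\|\Xi-\Xi'\|_F^2\le Cd\|x-x'\|_F^2$. The coefficients in (3.2) are Lipschitz in $x_{ij}$. Therefore
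$$\|\Gamma_x-\Gamma_{x'}\|_F^2\le C\,\mathbb E|G-G'|^2\le Cd\,\|x-x'\|_F^2,$$
where the first inequality uses the bounds on $\|\Gamma_x\|_{\rm op}$ and $\|\Gamma_{x'}\|_{\rm op}$.

(ii) In terms of orthonormal Hermite coefficients,
$$\operatorname{Cov}(L^G_f,L^G_g)=\sum_{j\ge1}\hat f_j\hat g_j\,M^{-1}\sum_{a,a'}\Gamma_{aa'}^j .$$
By the Schur product theorem, every entrywise power of $\Gamma$ has spectrum in $[c,C]$. This gives the variance bounds.

For even functions only $j\ge2$ occurs. Replacing $x$ by $x'$ changes the inner sum by at most
$$j\,\|\Gamma_x-\Gamma_{x'}\|_F\,(\|\Gamma_x\|_F+\|\Gamma_{x'}\|_F)=o(M).$$
Dominated convergence gives the statement about covariances.

For normality, the variance bound and the Cramér–Wold device reduce the problem to one smooth compactly supported $f\neq0$. We use [5, Theorem 2.2]. For a $C^2$ function $F$ of a standard Gaussian vector with $\mathbb EF^4<\infty$, it bounds the total variation distance to the matching normal law by
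$$2\sqrt5\,(\mathbb E|\nabla F|^4)^{1/4}(\mathbb E\|\nabla^2F\|_{\rm op}^4)^{1/4}/\operatorname{Var}F .$$
For $F=L_f^G$, the gradient is bounded by $C$ and the Hessian by $CM^{-1/2}$. ∎

### C.2 Proof of Lemma A.2

For sample $m$, the normalized Wishart matrix $S$ with scale $R=R_m$ has density proportional to $(\det S)^{-(v+1)/2}e^{-\nu_m\mathcal K}$, where
$$\mathcal K=\tfrac12\{\operatorname{tr}(R^{-1}S)-\log\det(R^{-1}S)-v\}.$$
The proportionality constant does not depend on $R$.

Use the coordinates
$$u=\big((\psi_{ij}(S)-\psi_{ij}(R))_{i<j},\ (S_{ii}-1)_i\big).$$
For a fixed diagonal, $\psi_{ij}$ has a positive derivative in $S_{ij}$. The coordinate map is therefore injective and nonsingular. By compactness, its inverse is jointly smooth in $(u,x)$ on a ball $|u|\le\varrho$, with $\varrho>0$ independent of $x$. Bernstein's inequality gives $\mathbb P(|u|>\varrho)\le Ce^{-cn}$.

On $|y|\le\varrho\sqrt{\nu_m}$, the vector $y=\sqrt{\nu_m}\,u$ has density
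$$p_{m,x}(y)=c_{\nu_m}\,j(y/\sqrt{\nu_m},x)\exp\{-\nu_m\mathcal K(y/\sqrt{\nu_m},x)\},$$
where $j$ is smooth and positive. For every $x$, both $\mathcal K$ and its gradient vanish at $u=0$. Its Hessian there is $\Lambda_x^{-1}$, where $\Lambda_x$ is the covariance of the differential of $u$ applied to $\Xi_m$. Indeed, the quadratic part of $\mathcal K$ at $S=R+H$ is $\frac14\operatorname{tr}\{(R^{-1}H)^2\}$, which is the exponent in the density of $\Xi_m$.

Taylor's theorem gives
$$|\partial\{\mathcal K(u,x)-\tfrac12u^\top\Lambda_x^{-1}u\}|\le C|u|^3 .$$
Decrease $\varrho$ until $\mathcal K\ge u^\top\Lambda_x^{-1}u/\{2(1+\epsilon)\}$ on the ball. Each derivative in $x$ costs at most a factor $C(1+|y|^2)$. Hence $|\partial p_{m,x}(y)|$ is at most $Cc_{\nu_m}$ times the $N(0,(1+\epsilon)^2\Lambda_x)$ density.

The mass of $p_{m,x}$ tends to one. Dominated convergence therefore shows that $c_{\nu_m}$ converges, and that $p_{m,x}$ tends to the $N(0,\Lambda_x)$ density. The $x$-derivatives converge as well, for each $y$ and uniformly in $x$.

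Let $\tilde{\mathbb E}_xg$ be the expectation of $g(Z)$ restricted to the event that $|u|\le\varrho$ in both samples. The array $Z$ is a linear function of the two vectors $y$. Neither this function nor the domain of integration depends on $x$. Differentiation under the integral now proves (ii) and (iii).

For (i), Cauchy–Schwarz shows that it suffices to have $\mathbb E|Z_a|^{2\ell}\le Cn^\ell$. Up to bounded constants, the logarithms of $S_{ii}$ and of the $2\times2$ principal minors are sums of logarithms of normalized chi-square variables. These have bounded moments. The inequality $|\operatorname{artanh}\rho|\le\log2-\frac12\log(1-\rho^2)$ completes the bound. ∎

### C.3 Proof of Lemma A.3

The variable $\zeta$ is a weighted difference of two independent variables with densities proportional to $\cosh^{-(\nu_m-1)}(y/\sqrt{\nu_m})$. The squared weights sum to one. These densities are log-concave, so $-\log\bar F$ is convex on $[0,\infty)$.

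Since $\cosh z\le e^{z^2/2}$, both densities are at least $ce^{-y^2/2}$. Together with Lemma A.2, this gives, for each fixed $\epsilon$,
$$c\,\mathbb P(|G_a|>t)\le\bar F(t)\le C\,\mathbb P((1+\epsilon)|G_a|>t)+Ce^{-cn}.$$
As $\log M=o(n)$, the bound on $t^2$ follows, and in particular $t=o(\sqrt n)$.

The display also gives $-\log\bar F(u)\sim u^2/2$ whenever $u\to\infty$ and $u=o(\sqrt n)$. The derivative of a convex function lies between its secant slopes over $[(1-\epsilon)u,u]$ and $[u,(1+\epsilon)u]$. Hence $(-\log\bar F)'(u)\sim u$. Integration proves the limit, and monotonicity of the derivative proves the final bound. ∎

### C.4 Proof of Lemma A.4

With $D=\operatorname{diag}(u)$, each matrix $R$ in $x$ becomes $DRD+I-D^2$. Thus $x^u\in\mathcal C_v$, and likewise $x^0\in\mathcal C_v$. We have
$$|\mathcal D\Phi(x)|\le\sup_u\Big|\Big(\prod_{i\text{ leaf}}\partial_{u_i}^2\Big)\Phi(x^u)\Big| .$$

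By the chain rule, the derivative is a finite sum of derivatives of $\Phi$ multiplied by derivatives of entries $u_iu_jx_{ij}$. An entry differentiated in $u_i$ alone is at most $\mu_i\le\sqrt{\mu_i}$ in size. An entry differentiated in $u_i$ and $u_j$ is at most $\sqrt{\mu_i\mu_j}$. All other derivatives of entries vanish. Each leaf variable is differentiated twice, which proves the first bound.

For the second bound, replace $x$ by $x^0+w(x-x^0)$, with $0\le w\le1$, and differentiate once more in $w$. The entry that receives this derivative has at most one leaf endpoint $i$. It contributes at most $\delta$, or at most $\min(\delta,\mu_i)\le\sqrt{\delta\mu_i}$ if it is also differentiated in $u_i$. ∎

### C.5 Proof of Lemma A.5

By (A.1), each vertex is linked to at most $3K\delta^{-2}$ others. The ends in non-singleton classes can therefore be assigned vertices in at most $C\delta^{-4r}d^{v_2}$ ways. Fix such an assignment.

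Each singleton end is a leaf, and we bound the factors $\mu_i$ of all other leaves by one. Let $X=(|x_{ij}|)$, with zero diagonal. For each singleton end, bound $\mu_i$ by the sum of $X_{ij}$ over the vertices $j$ at the other ends. Expand the product. In each resulting term, every singleton end points to one other end.

Sum successively over singleton ends to which no remaining end points. Each such sum costs at most $\max_j\sum_iX_{ij}\le\sqrt{3Kd}$. The remaining singleton ends form disjoint cycles. A cycle of length $h\ge2$ costs
$$\operatorname{tr}X^h\le\|X\|_F^h\le(3Kd)^{h/2}.$$
The singleton ends thus contribute at most $Cd^{v_1/2}$. ∎

### C.6 Proof of Lemma A.6

It suffices to argue along subsequences, with an arbitrary sequence $x$. Put
$$h_l=f_l-\mathbb Ef_l(\zeta),\qquad \Psi_{\mathbf a}(x)=\mathbb E_x\prod_lh_l(Z_{a_l}),\qquad \sigma=\prod_l(M\pi_l)^{1/2}\ge c .$$
The required moment is $\sigma^{-1}\sum_{\mathbf a}\Psi_{\mathbf a}(x)$. Define $\tilde\Psi_{\mathbf a}$ by using $\tilde{\mathbb E}_x$ in place of $\mathbb E_x$.

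By (P2), $\Psi_{\mathbf a}(x^u)=0$ if $u_i=0$ at some leaf. By (P1) and evenness, $\Psi_{\mathbf a}(x^u)=\Psi_{\mathbf a}(x)$ if every $u_i=\pm1$. Therefore
$$\Psi_{\mathbf a}=\mathcal D\Psi_{\mathbf a}=\mathcal D\tilde\Psi_{\mathbf a}+O(e^{-cn}).$$
There are at most $d^{2r}=e^{o(n)}$ tuples, so we omit these remainders from now on. Every pattern has $v_2+v_1/2\le r$. Lemmas A.2, A.4 and A.5, the last with $\delta=1$, give
$$\sum_{\mathbf a}|\Psi_{\mathbf a}(x)|\le Cd^r. \tag{C.1}$$

**Step 1: no level tends to zero.** Define $\Psi^G_{\mathbf a}$ with $G$ in place of $Z$ and with Gaussian centering. It also satisfies $\mathcal D\Psi^G_{\mathbf a}=\Psi^G_{\mathbf a}$ and (C.1). By Lemma A.2, the two centerings differ by $o(1)$, and $\|\tilde\Psi_{\mathbf a}-\Psi^G_{\mathbf a}\|_x\to0$ uniformly. Lemmas A.4 and A.5 give
$$\sum_{\mathbf a}|\Psi_{\mathbf a}-\Psi^G_{\mathbf a}|=o(d^r).$$
Since $\sigma\asymp d^r$, this proves the lemma when $\mathcal R$ is empty.

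Now suppose that $\pi_*=\min_l\pi_l\to0$. Along a subsequence, $\pi_l=\pi_*^{\,g_l+o(1)}$ with $g_l\in[0,1]$. Put $\mathcal A=\{l:g_l>0\}$, a nonempty subset of $\mathcal R$, and $g=\min_{l\in\mathcal A}g_l$. We shall prove
$$\mathbb E_x\prod_lL_{f_l}(Z)=\mathbb E\Big[\prod_{l\in\mathcal A}L_{f_l}(\boldsymbol\zeta)\Big]\ \mathbb E_x\Big[\prod_{l\notin\mathcal A}L_{f_l}(Z)\Big]+o(1). \tag{C.2}$$

**Step 2: the independent array.** A mixed moment of the $L_{f_l}(\boldsymbol\zeta)$ equals $\sum_{\mathcal P}\prod_{e\in\mathcal P}\chi_e+O(1/M)$. Here $\mathcal P$ ranges over partitions of its indices into blocks of size at least two, and
$$\chi_e=M\,\mathbb E\prod_{l\in e}\frac{h_l(\zeta)}{(M\pi_l)^{1/2}}.$$
Hölder's inequality gives
$$|\chi_e|\le C\prod_{l\in e}(M\pi_l)^{1/|e|-1/2}\le C .$$

Suppose $e$ contains $l\in\mathcal A$ and $l'\notin\mathcal A$. If $|e|\ge3$, then $\chi_e\to0$ because $M\pi_{l'}\to\infty$. If $|e|=2$, Hölder's inequality with exponents $3/2$ and $3$ gives $|\chi_e|\le C(\pi_l/\pi_{l'})^{1/6}\to0$.

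The independent moments are therefore bounded, and they factor asymptotically between $\mathcal A$ and $\mathcal R\setminus\mathcal A$. The lemma will follow from (C.2) by induction on $r$.

**Step 3: a bound for one tuple.** By Lemma A.1, there is $c_0\in(0,1/2)$ such that $(\frac12+c_0)(1+|\Gamma_{aa'}|)\le1$ for all $a\ne a'$ and all parameters. Put
$$c_1=\min(1/4,\,g/3,\,c_0g),\qquad \beta=\frac{c_1}{8r},\qquad \epsilon=\frac{\beta}{16r},\qquad \delta=\pi_*^\beta .$$
Use this $\epsilon$ in Lemma A.2, and form clusters with this $\delta$. Put $l$ and $l'$ in the same *bundle* if $a_l$ and $a_{l'}$ join the same unordered pair of clusters. The two clusters may coincide.

Let $y$ be a parameter with $|y_{ij}|\le|x_{ij}|$. If its entries between clusters vanish, coordinates of $G$ in different bundles are uncorrelated. Indeed, pairs lying inside different clusters give independent coordinates. In every other case, reversing the signs of one cluster preserves $y$ and negates exactly one of the two coordinates. By Lemma A.1(i), covariances between bundles are therefore $O(\delta)$ for general such $y$.

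Choose weights $\lambda_l$ within each bundle in one of three ways, giving all other members weight zero:

- weight $1$ on one member;
- weight $1/2$ on each of two members;
- weight $1/2+c_0$ on each of two members whose pairs are distinct.

The covariance matrix of $(\sqrt{\lambda_l}\,G_{a_l})_l$ then has norm at most $1+O(\delta)$.

Let $\bar F(t_l)=\pi_l$. Lemma A.3 gives $e^{-t_l^2/2}\le\pi_l\pi_*^{-o(1)}$. Hence, for $\lambda\in[0,1]$,
$$|h_l(z)|\le C(1+|z|)^C\big(1\{|z|>t_l\}+\pi_l\big)\le\pi_*^{-o(1)}\pi_l^\lambda(1+|z|)^Ce^{\lambda z^2/2}.$$
Use this with $\lambda=(1-3\epsilon)\lambda_l$ in Lemma A.2(ii). Since $(1+\epsilon)^2(1-3\epsilon)<1$ and $\delta\to0$, the resulting Gaussian integral is bounded. We obtain
$$\sigma^{-1}\|\tilde\Psi_{\mathbf a}\|_x\le C\pi_*^{-4r\epsilon}\prod_{\text{bundles }e}b_e,\qquad b_e=\prod_{l\in e}\pi_l^{\lambda_l}(M\pi_l)^{-1/2}. \tag{C.3}$$

By default, use the first choice of weights for singleton bundles and the second for the others. With $w_e=\min(|e|,2)$, this gives $b_e\le Cd^{-w_e}$. We also have
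$$v_2+v_1/2\le\sum_ew_e. \tag{C.4}$$
To see this, let each bundle give $w_e/2$ to the cluster at each of its two ends. A cluster containing exactly one end of the tuple receives $1/2$. Every other cluster receives at least $1$.

**Step 4: negligible tuples.** Call a tuple *good* if each bundle $e$ that meets $\mathcal A$ has these four properties:

1. It has at least two members.
2. It joins two distinct clusters that no other bundle touches.
3. It is contained in $\mathcal A$.
4. All its pairs are identical.

For any other tuple, choose an offending bundle and the first property that it violates.

- If property 1 fails, then $b_e\le Cd^{-1}\pi_l^{1/2}\le Cd^{-1}\pi_*^{g/3}$.
- If property 2 fails, some cluster receives at least $3/2$. Then (C.4) holds with slack $1/2$, and $d^{-1/2}\le C\pi_*^{1/4}$.
- If property 3 fails, take $l\in e\cap\mathcal A$ and $l'\in e\setminus\mathcal A$. Weight $1$ on $l$ gives $b_e\le Cd^{-2}(\pi_l/\pi_{l'})^{1/2}\le Cd^{-2}\pi_*^{g/3}$.
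- If property 4 fails, the third choice of weights gives $b_e\le Cd^{-2}\pi_*^{c_0g}$.

Each case gains a factor $\pi_*^{c_1}$. There are finitely many patterns. By (C.3), (C.4) and Lemmas A.4 and A.5, these tuples contribute at most
$$C\pi_*^{\,c_1-4r\beta-4r\epsilon}\to0 .$$

**Step 5: good tuples.** A good tuple consists of a partition $\mathcal P$ of $\mathcal A$ into blocks of size at least two, one pair for each block, and the remaining tuple $\mathbf a'=(a_l)_{l\notin\mathcal A}$. The $2|\mathcal P|$ vertices of the block pairs are distinct, do not occur in $\mathbf a'$, and are linked to no vertex of the tuple. None of them is a leaf. Put $r'=r-|\mathcal A|$.

Let $x^0$ be obtained by setting all off-diagonal entries at these vertices to zero. In (C.3), use the second choice of weights on the blocks of $\mathcal P$. The remaining factors are at most $d^{-r'}\pi_*^{-o(1)}$, since $g_l=0$ outside $\mathcal A$. Hence
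$$\sigma^{-1}\|\tilde\Psi_{\mathbf a}\|_x\le d^{-2|\mathcal P|-r'}\pi_*^{-4r\epsilon-o(1)}.$$
For fixed $\mathcal P$, Lemma A.5 with threshold $1$ bounds the sum of $\mu(\mathbf a)$ by $Cd^{2|\mathcal P|+r'}$. By the second part of Lemma A.4, replacing $x$ by $x^0$ in all good tuples therefore changes the moment by at most
$$\pi_*^{\,\beta/2-4r\epsilon-o(1)}\to0 .$$

By (P2),
$$\Psi_{\mathbf a}(x^0)=\Psi_{\mathbf a'}(x)\prod_{e\in\mathcal P}\mathbb E\prod_{l\in e}h_l(\zeta).$$
Given $\mathcal P$ and any $\mathbf a'$, the number of good choices of block pairs is
$$M^{|\mathcal P|}\{1+O(\delta^{-2}/d)\}=M^{|\mathcal P|}\{1+O(\pi_*^{1/4})\}.$$
By (C.1), the normalized sum of $|\Psi_{\mathbf a'}|$ is at most $\pi_*^{-o(1)}$. This counting error and the $O(1/M)$ error of Step 2 are therefore negligible. Summing over $\mathbf a'$ and $\mathcal P$ gives (C.2). ∎
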